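# The radius of convexity of kernel level sets on manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat L$ be a level set of the Gaussian kernel density estimator with bandwidth $h$ on a compact $d'$-dimensional manifold. We ask for the largest $r=r_n$ such that $\hat L$ is $r$-convex, and we find two phase transitions. When $nh^{d'+4}$ is at least of order $\log n$, $r_n$ converges to an explicit positive limit. For smaller bandwidths $r_n\sim h\sqrt{(\theta_n-1)/3}$, where $\theta_n$ is an explicit multiple of $nh^{d'+2}/\log(1/h)$. The value $\theta_n=1$ is also the sharp threshold for $\hat L$ to have the topology of the true level set. Below it we find the exponents of $r_n$ and of the number of spurious clusters. We also show that the boundary of the manifold can force $r_n$ to be asymptotic to an explicit multiple of $h$, or to be zero.

## 1 Introduction

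Directions, shapes and covariance matrices take values on manifolds, and their distributions are often summarized by the level sets $L_f(\lambda)=\{f\geq\lambda\}$ of a density. The connected components of these sets define clusters [9]. Their regularity is commonly expressed through $r$-convexity, which asks that the complement be a union of open balls of radius $r$; see [10], [17], [19].

Cholaquidis, Fraiman and Moreno [7] estimate $L=L_f(\lambda)$ on a $d'$-dimensional manifold $M\subset\mathbb R^d$, from an iid sample $X_1,\dots,X_n$, by $\hat L=\{x\in M:\hat f(x)\geq\lambda\}$, where
$$\hat f(x)=\frac1{nh^{d'}}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad K(z)=\pi^{-d'/2}e^{-\|z\|^2}.$$
Their Theorem 6.1, on $r$-convex hulls, assumes that both $L$ and $\hat L$ are $r$-convex with respect to geodesic balls. The first assumption restricts the model. The second concerns a random set whose law is already fixed by $f$, $n$ and $h$. When does it hold, and for which $r$?

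More precisely, let $r_n$ be the supremum of the $r$ for which $\hat L$ is $r$-convex. Let $g$ be the minimum of $\|\nabla f\|$ on $\{f=\lambda\}$, and put
$$\theta_n=\frac{(2\pi)^{d'/2}g^2}{2(d'-1)\lambda}\cdot\frac{nh^{d'+2}}{\log(1/h)}.\tag{1.1}$$
On a manifold without boundary the answer has three regimes.

- If $h^2\theta_n$ has a limit in $(0,\infty]$, then $r_n$ has an explicit positive limit.
- If $h^2\theta_n\to0$ and $\liminf\theta_n>1$, then $r_n\sim h\sqrt{(\theta_n-1)/3}$ and $\hat L$ is still isotopic to $L$.
- If $\limsup\theta_n<1$, the number $N_n$ of components of $\hat L$ grows like an explicit power, and $r_n=hN_n^{-1/2}n^{o_P(1)}$.

In particular, the assumption fails for every fixed $r$ at the usual bandwidth $n^{-1/(d'+4)}$. We also compute the effect of a boundary, and we show that the hull estimator of [7] is consistent without the assumption once $r$ is strictly below the radius of convexity of $L$.

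The closest earlier results are sufficient conditions. Walther [19, Theorem 2] bounds the rolling radius of a level set from below by a ratio of first to second derivatives. Chen, Genovese and Wasserman [6] bound from below the reach of an estimated level surface when the estimator is $\mathcal C^2$-close to its mean, which corresponds to $nh^{d'+4}/\log n\to\infty$. The radius of convexity of the true level set is estimated in [18], and Walther's estimator is extended to manifolds in [5]. In [4] spurious homology is filtered out by comparing two levels, and modes of kernel estimators are counted in [14]. We know of no earlier limit theorem for $r_n$, nor of a sharp constant for the topological consistency of $\hat L$.

Several tools are borrowed. The alternative between curvature and bottlenecks is Klingenberg's argument [12, Chapter 13]; see [1] for its version for the reach, and [8], [10] for the links between reach, rolling and $r$-convexity. Theorem 4.2 is a version, along a hypersurface, of the laws of the logarithm in [11], [13]. Excluding almost critical zeros by a volume estimate is an idea from the study of Gaussian nodal sets [15].

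## 2 Roadmap

Section 3 fixes the assumptions and gives a geometric criterion for $r$-convexity. Section 4 describes the joint fluctuations of $\hat f$ and its first two derivatives. The main results are in Section 5. Section 6 draws the consequences for the hull estimator, and Section 7 works out an example on the sphere. The proofs are collected in the appendix.

## 3 Notation and geometric framework

Throughout, $M\subset\mathbb R^d$ is a compact connected $\mathcal C^\infty$ manifold of dimension $d'\geq2$, with smooth and possibly empty boundary. We write $\rho$ for the geodesic distance, $B(x,r)$ for the open geodesic ball, and $\nabla^k$ for covariant derivatives. We make two assumptions.

**(F)** The density $f$ is $\mathcal C^4$, $\lambda>0$, the set $\Gamma=\{f=\lambda\}$ is non-empty, and $g=\min_\Gamma\|\nabla f\|>0$.

**(H)** $h=O(n^{-\alpha})$ for some $\alpha>0$, and $nh^{d'}/\log n\to\infty$.

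Thus $\log(1/h)\asymp\log n$. The abbreviation w.h.p. means "with probability tending to one".

**Definition 3.1.** A closed set $A\subset M$ is *$r$-convex* if $M\setminus A$ is a union of open balls of radius $r$. Its *radius of convexity* $r(A)$ is the supremum of such $r$, or $0$ if there is none. We put $r_n=r(\hat L)$.

Sliding the centre along a shortest path shows that an open ball is a union of open balls of any smaller radius. Hence $A$ is $r$-convex for all $r<r(A)$.

Suppose that $\partial M=\emptyset$. For a unit vector $\nu\in T_yM$, let $\mathrm{cut}(\nu)$ be the time up to which $s\mapsto\exp_y(s\nu)$ is minimizing. For $0<r<\mathrm{cut}(\nu)$, let $S_r^\nu$ be the Hessian at $y$ of $\rho(\exp_y(r\nu),\cdot)$, restricted to $\nu^\perp$. It equals $r^{-1}I$ in flat space and $(\cot r)I$ on the unit sphere. We use the following standard facts [12]:

- $\mathrm{cut}(\nu)$ and $S_r^\nu$ are continuous;
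- $S_r^\nu$ is strictly decreasing in $r$, by the index lemma;
- $rS_r^\nu\to I$ uniformly as $r\to0$.

Let $F$ be of class $\mathcal C^3$. Call $y$ a *regular point* if $F(y)=\lambda$ and $\nabla F(y)\ne0$. For such $y$ and unit $v\perp\nabla F(y)$, write
$$\nu_y=-\frac{\nabla F(y)}{\|\nabla F(y)\|},\qquad\kappa_F(y,v)=\frac{\nabla^2F(y)(v,v)}{\|\nabla F(y)\|}.$$

**Proposition 1.** *Let $\partial M=\emptyset$ and $A=\{F\geq\lambda\}$.*

1. *If $A$ is $r$-convex and $y$ is a regular point, then*
$$\rho(\exp_y(r\nu_y),A)=r.\tag{3.1}$$
*If also $r<\mathrm{cut}(\nu_y)$, then $\kappa_F(y,v)\le S_r^{\nu_y}(v,v)$ for all $v$.*
2. *Suppose that $\{F=\lambda\}$ is non-empty and consists of regular points. Then $A$ is $r$-convex if and only if (3.1) holds at all of them, and $0<r(A)<\infty$.*
3. *In the setting of 2, suppose that $r(A)<r<\mathrm{cut}(\nu_y)$ and $\kappa_F(y,v)<S_r^{\nu_y}(v,v)$ for all $y$ and $v$. Then there is a geodesic of length $2r(A)$ with initial velocity $\nu_y$ and final velocity $-\nu_{y'}$, for some $y,y'\in\partial A$.*

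We call such a geodesic a *bottleneck*.

## 4 Fluctuations of the density estimator

This section contains the two auxiliary results on which the main theorems rest. Write $\bar f=E\hat f$ and $\xi=\hat f-\bar f$. The substitution $y=\exp_x(hu)$ in the integral defining $\bar f$ shows that $\bar f\to f$ in $\mathcal C^3$ on compact subsets of $M\setminus\partial M$. Put
$$\sigma_n^2=\frac{2(d'-1)\lambda\log(1/h)}{(2\pi)^{d'/2}nh^{d'}},\qquad\gamma_n=\frac{\sqrt3\,\sigma_n}{h^2}.$$
Then $\sigma_n\to0$, $\theta_n=(gh/\sigma_n)^2$ and $\gamma_n^2=3g^2/(h^2\theta_n)$.

The normalized jet of a function $\phi$ is
$$J_\phi(x)=\sigma_n^{-1}\big(\phi(x),\,h\nabla\phi(x),\,h^2\nabla^2\phi(x)\big).$$
In an orthonormal frame it is a vector $w=(a,p,H)$ of $\mathbb R\times\mathbb R^{d'}\times\mathrm{Sym}_{d'}$. A *box* in this space is a product of coordinate intervals. The following quadratic form, where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm, does not depend on the frame:
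$$Q(a,p,H)=a^2+\|p\|^2+\tfrac12\|H+aI\|_{HS}^2.$$
Applying the Cauchy–Schwarz inequality to $H(v,v)=(H(v,v)+a)-a$ gives
$$Q(a,p,H)\geq\|p\|^2+\tfrac13H(v,v)^2\quad\text{for unit }v.\tag{4.1}$$

**Theorem 4.1.**

1. *For every $A>0$ there is $C$ such that, for large $n$ and with probability at least $1-n^{-A}$,*
$$\sup_Mh^k\|\nabla^k\xi\|\le C\sigma_n,\qquad k=0,1,2,3.\tag{4.2}$$
2. *Let $\partial M=\emptyset$ and $U_n=\{\rho(\cdot,\Gamma)<\delta_n\}$, where $1/\log n\le\delta_n\to0$. On an enlarged probability space there is a smooth random function $\tilde\xi$ which satisfies part 1 and has the following properties.*

   (a) *W.h.p., $\|\xi-\tilde\xi\|_{\mathcal C^3(U_n)}\le e^{-(\log n)^2/4}$.*

   (b) *The jets of $\tilde\xi$ on sets at mutual distance at least $5h\log n$ are independent.*

   (c) *For fixed $A,R>0$,*
$$P\big(J_{\tilde\xi}(x)\in D\big)=n^{o(1)}\int_Dh^{(d'-1)Q(w)}\,dw,\tag{4.3}$$
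*uniformly over $x\in U_n$, frames at $x$, and boxes $D\subset\{\|w\|\le R\}$ with sides at least $n^{-A}$.*

When $\partial M=\emptyset$, the band $\Gamma_n(C)=\{|\bar f-\lambda|\le C\sigma_n\}$ shrinks to $\Gamma$ and has width and volume $O(\sigma_n)$. Under (4.2) it contains $\{\hat f=\lambda\}$. We let $\delta_n\to0$ so slowly that, for each $C$, the band eventually lies within $\delta_n/2$ of $\Gamma$.

**Theorem 4.2.** *Let $\partial M=\emptyset$ and $\liminf\theta_n>0$.*

1. *For every $C$, $\sup_{\Gamma_n(C)}Q(J_\xi)\le1+o_P(1)$.*
2. *Fix $x\in\Gamma$, a smooth orthonormal frame near $x$, and $w$ with $Q(w)<1$. There are random points $x_n$ such that $x_n\to x$, $J_\xi(x_n)\to w$ and $(\hat f(x_n)-\lambda)/\sigma_n\to0$ in probability.*

## 5 The radius of convexity of the plug-in estimator

We first treat manifolds without boundary. Up to extracting subsequences, the next three theorems cover every bandwidth satisfying (H). For $\gamma\geq0$, with $\nu_x=-\nabla f(x)/\|\nabla f(x)\|$, define
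$$R(\gamma)=\sup\Big\{0<r<r(L):\ \kappa_f(x,v)+\frac\gamma{\|\nabla f(x)\|}\le S_r^{\nu_x}(v,v)\ \text{ for all }x\in\Gamma\text{ and unit }v\perp\nu_x\Big\}.$$
Then $R(\gamma)>0$, and $R(0)=r(L)$ by Proposition 1.

**Theorem 5.1.** *Let $\partial M=\emptyset$. If $\gamma_n\to\gamma\in[0,\infty)$, then $r_n\to R(\gamma)$ in probability.*

For smaller bandwidths the noise dominates the curvature of both $\Gamma$ and $M$. When $\theta_n$ is bounded it also flattens the gradient, and the two effects compete through (4.1).

**Theorem 5.2.** *Let $\partial M=\emptyset$. If $\gamma_n\to\infty$ and $\theta_n\to\theta\in[1,\infty]$, then*
$$\gamma_nr_n\to g\sqrt{1-1/\theta}\quad\text{in probability}.$$
*That is, $r_n\sim h\sqrt{(\theta_n-1)/3}$ if $\theta>1$, and $r_n=o_P(h)$ if $\theta=1$.*

The square root vanishes exactly where the topology of $\hat L$ breaks down. Recall that $N_n$ is the number of connected components of $\hat L$.

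**Theorem 5.3.** *Let $\partial M=\emptyset$.*

1. *If $\liminf\theta_n>1$, then w.h.p. $\hat L$ is isotopic to $L$ in $M$.*
2. *If $\limsup\theta_n<1$, put $q_n=\theta_n^{-1/2}h^{-(d'-1)(1-\theta_n)}$, which exceeds a positive power of $n$. Then*
$$N_n=q_n\,n^{o_P(1)},\qquad r_n=h\,q_n^{-1/2}\,n^{o_P(1)}.$$

Near a boundary the estimator loses mass. Its mean is close to $m(b/h)f$, where $b$ is the distance to $\partial M$ and $m(t)=\pi^{-1/2}\int_{-\infty}^te^{-z^2}dz$; see [3]. This opens a thin gap between $\hat L$ and $\partial M$, which closes where $f=2\lambda$.

**Theorem 5.4.** *Let $\partial M\neq\emptyset$ and $\theta_n\to\infty$, and put $f^*=\max_{\partial M}f$.*

1. *If $\lambda<f^*<2\lambda$ and $f|_{\partial M}$ has no critical point at level $\lambda$, then $r_n/h\to m^{-1}(\lambda/f^*)$ in probability.*
2. *If $f-2\lambda$ takes both signs on some connected component of $\partial M$, then w.h.p. $\hat L$ is not $r$-convex for any $r>0$.*

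**Remark 1.** Let $\partial M=\emptyset$ and $h=n^{-\alpha}$. Then, in probability,
$$\frac{\log r_n}{\log n}\to\begin{cases}0,&0<\alpha\le\frac1{d'+4},\\[2pt]\frac{1-\alpha(d'+4)}2,&\frac1{d'+4}<\alpha<\frac1{d'+2},\\[2pt]\frac{1-\alpha(3d'+4)}4,&\frac1{d'+2}\le\alpha<\frac1{d'}.\end{cases}$$
At $\alpha=1/(d'+2)$ the exponent jumps by the factor $(d'+1)/2$. Theorem 5.3 shows that the jump is crossed linearly as $\theta_n$ goes from $1$ to $0$.

## 6 Consequences for level set estimation under r-convexity

We can now say when the assumption on $\hat L$ in [7, Theorem 6.1] holds. Let $\partial M=\emptyset$. By Theorems 5.1–5.3, there is a fixed $r>0$ for which $\hat L$ is w.h.p. $r$-convex if and only if
$$\liminf nh^{d'+4}/\log n>0.$$

The order $(\log n/n)^{1/(d'+4)}$, which balances bias and noise in the uniform norm, is therefore critical. The order $n^{-1/(d'+4)}$ is the usual choice for the distance in measure [16], and it is too small. For $h=(c/n)^{1/(d'+4)}$, Theorem 5.2 gives
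$$r_n\sqrt{\log n}\to g\Big(\frac{(2\pi)^{d'/2}(d'+4)\,c}{6(d'-1)\lambda}\Big)^{1/2}\quad\text{in probability}.$$

The hull estimator is nevertheless consistent. Let $C_r(A)$ be the complement of the union of the open balls of radius $r$ that miss $A$, and let $d_H$ be the Hausdorff distance. The next result uses an elementary covering argument, of a kind familiar in Euclidean set estimation [17].

**Proposition 2.** *Suppose that $\partial M$ is empty, or that $f|_{\partial M}$ has no critical point at level $\lambda$. If $0<r<r(L)$, then*
$$d_H\big(C_r(\{X_i:\hat f(X_i)>\lambda\}),L\big)\to0\quad a.s.$$

## 7 An example: the sphere and the half-sphere

Take a von Mises–Fisher density on $S^2$ with concentration $k$, as in the simulations of [7]. Then $L$ is a cap of some angular radius $\varphi\in(0,\pi)$. We have $g=\lambda k\sin\varphi$, $\kappa_f=-\cot\varphi$ and $r(L)=\pi-\varphi$. Therefore
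$$\gamma_n^2=\frac{3\lambda\log(1/h)}{\pi nh^6},\qquad\cot R(\gamma)=\frac\gamma{\lambda k\sin\varphi}-\cot\varphi,\qquad\theta_n=\pi\lambda k^2\sin^2\varphi\,\frac{nh^4}{\log(1/h)}.$$
Here $R(\gamma)<r(L)$ for every $\gamma>0$.

On the half-sphere $\{x_3\geq0\}$, take $f$ proportional to $2-x_3$, and choose $\lambda$ so that $L=\{x_3\le1/2\}$. The complement of $L$ is a ball, so $L$ is $(\pi/3)$-convex. Yet $r_n/h\to m^{-1}(3/4)\approx0.477$ whenever $\theta_n\to\infty$.

## Appendix

The letters $c,C$ denote positive constants that may change from line to line. Terms $o(1)$ and $O(1)$ involving $\hat f$ are understood on events of probability tending to one.

### Proof of Proposition 1

Write $c(y,s)=\exp_y(s\nu_y)$.

*Part 1.* Take points $z_k\notin A$ tending to $y$, and balls $B(c_k,r)\ni z_k$ that miss $A$. A limit point $c$ of the $c_k$ satisfies $\rho(c,A)\geq r\geq\rho(c,y)$. So $y$ is a nearest point of $A$ to $c$. This forces $c=c(y,r)$, and (3.1) follows.

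If $r<\mathrm{cut}(\nu_y)$, the restriction of $\rho(c,\cdot)$ to $\{F=\lambda\}$ is $\mathcal C^2$ near $y$ and minimal at $y$. Its Hessian there is $S_r^{\nu_y}-\nabla^2F/\|\nabla F\|$, which must be non-negative.

*Part 2.* Assume (3.1), and let $s=\rho(z,A)>0$. If $s\geq r$, then $B(z,r)$ misses $A$. Otherwise $z=c(y,s)$ for a nearest point $y$, and $B(c(y,r),r)$ contains $z$ and misses $A$. Finally, (3.1) holds for small $r$ by the tubular neighbourhood theorem, and fails when $r$ exceeds the diameter of $M$.

*Part 3.* Put $s=r(A)$. By continuity, (3.1) holds at $s$. The form $S_s^{\nu_y}-\nabla^2F/\|\nabla F\|$ is positive definite on $\nu_y^\perp$, so $c(y,s)$ is not a focal point of $\partial A$. Hence $c(\cdot,\cdot)$ is a local diffeomorphism at every $(y,s)$.

For $s_k\downarrow s$, part 2 gives $y_k$ with $s_k':=\rho(c(y_k,s_k),A)<s_k$. Thus $c(y_k,s_k)=c(y_k',s_k')$ for some $y_k'$. In the limit along a subsequence we get $c(y,s)=c(y',s)$, and $y\ne y'$ by local injectivity.

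Let $u,u'$ be the velocities of the two geodesics at their meeting point. By the Gauss lemma, they are the gradients of the second coordinates of the two local inverses of $c$. If $u\ne-u'$, a small displacement in the direction $-(u+u')$ decreases both coordinates. This gives a point $c(y_1,s_1)=c(y_2,s_2)$ with $y_1\ne y_2$ and $s_1,s_2<s$. Two distinct shortest paths from $A$ reach that point, so neither remains shortest beyond it. This contradicts (3.1) at $s$. Hence $u=-u'$, and the two geodesics form a bottleneck. ∎

### Proof of Theorem 4.1

Put $\Lambda=nh^{d'}$, so that $\Lambda\sigma_n^2\asymp\log n$.

*Part 1.* Each coordinate of $\Lambda h^k\nabla^k\xi(x)$ is a sum of independent, centred, uniformly bounded terms with total variance $O(\Lambda)$. By Bernstein's inequality its modulus exceeds $C\Lambda\sigma_n$ with probability at most $2n^{-cC^2}$, for large $n$. Take a union bound over a net of mesh $n^{-3}$. This suffices because $h^k\nabla^k\xi$ has Lipschitz constant $O(h^{-d'-1})=O(n^2)$, while $\sigma_n\geq n^{-1/2}$.

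*Construction of $\tilde\xi$.* Let $\Pi$ be a Poisson process on $M$ with intensity $nf$. Let $\tilde K(z)=K(z)\chi(\|z\|/\log n)$, where $\chi$ is smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define $\tilde\xi(x)$ as $\Lambda^{-1}\sum_{Y\in\Pi}\tilde K((x-Y)/h)$ minus its mean.

Property (b) is immediate. The proof of part 1 applies to $\tilde\xi$, since Bernstein's inequality holds for Poisson sums and $\Pi$ has at most $2n$ points except with exponentially small probability.

The total variation distance between the laws $\mathrm{Binomial}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $p$ [2]. The set $\{\rho(\cdot,\Gamma)<2\delta_n\}$ has probability tending to zero, so $\Pi$ can be coupled with the sample to coincide with it on this set w.h.p. On that event, $\xi-\tilde\xi$ on $U_n$ comes only from the truncation of the kernel. Its $\mathcal C^3$ norm is $O(h^{-d'-3}e^{-(\log n)^2/2})$, which gives (a).

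*Proof of (c).* All limits below are uniform in $x$, the frame and the box. By subdivision we may assume that the sides of $D$ lie in $[n^{-A}/2,n^{-A}]$. Let $w$ be the centre of $D$.

In the coordinates $Y=\exp_x(hu)$, the vector $T=\Lambda\sigma_nJ_{\tilde\xi}(x)$ is the centred sum of vectors $k_n(u)$ over a Poisson process with intensity $\Lambda\pi_n(u)\,du$. Here $\pi_n$ is bounded and tends to $\lambda$ locally uniformly. Also $\|k_n(u)\|\le Ce^{-\|u\|^2/2}$, and
$$k_n\to k=(K,-\nabla K,\nabla^2K)\quad\text{in }\mathcal C^2_{loc}(\mathbb R^{d'}).$$

Let $\Sigma=\lambda\int kk^\top du$. We have $K*K(u)=(2\pi)^{-d'/2}e^{-\|u\|^2/2}$. Hence $\Sigma$ is $\lambda(2\pi)^{-d'/2}$ times the covariance of the jet $(a,p,H)$ of a stationary Gaussian field with covariance $e^{-\|u\|^2/2}$. For that field, $a$, the $p_i$ and the entries of $H+aI$ on and above the diagonal are independent. The diagonal entries have variance $2$ and all the others have variance $1$. Therefore
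$$w^\top\Sigma^{-1}w=\lambda^{-1}(2\pi)^{d'/2}Q(w).$$

We now tilt the law. We have $\log Ee^{\langle t,T\rangle}=\Lambda\psi(t)$, where
$$\psi(t)=\int\big(e^{\langle t,k_n\rangle}-1-\langle t,k_n\rangle\big)\pi_n\,du.$$
The Hessian of $\psi$ at $0$ tends to $\Sigma$, and its third derivatives are bounded near $0$. So there is $t=\sigma_n(\Sigma^{-1}w+o(1))$ with $\nabla\psi(t)=\sigma_nw$. Define $dP_t=e^{\langle t,T\rangle-\Lambda\psi(t)}dP$. On the event $\{J_{\tilde\xi}(x)\in D\}$,
$$\frac{dP}{dP_t}=\exp\Big(-\tfrac12\Lambda\sigma_n^2\big(w^\top\Sigma^{-1}w+o(1)\big)\Big)=h^{(d'-1)Q(w)}n^{o(1)}.\tag{A.1}$$

Under $P_t$ the process is Poisson, with its intensity multiplied by $e^{\langle t,k_n\rangle}=1+o(1)$. The vector $V=\Lambda^{-1/2}(T-\Lambda\sigma_nw)$ is then centred, and its characteristic function $\phi_n(\zeta)$ tends to $e^{-\zeta^\top\Sigma\zeta/2}$. We claim that
$$|\phi_n(\zeta)|\le\exp\big(-c\min(\|\zeta\|^2,\Lambda)\big).\tag{A.2}$$

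For a unit vector $e$, the analytic function $\langle e,k\rangle$ is not constant. By compactness in $e$ and $\mathcal C^2$ convergence, $\langle e,k_n\rangle$ has a directional derivative bounded below on some ball of fixed radius inside the unit ball. So the image of $\pi_n\,du$ under this function dominates a fixed multiple of Lebesgue measure on an interval $I$ of fixed length. For such an interval, $\int_I(1-\cos(\tau s))\,ds\geq c\min(\tau^2,1)$. Taking $e=\zeta/\|\zeta\|$ and $\tau=\|\zeta\|/\sqrt\Lambda$ proves (A.2).

Let $Z$ be an independent standard Gaussian vector. By (H), $e^{-c\Lambda}$ is smaller than any power of $1/n$. Fourier inversion and (A.2) therefore show that the density of $V+n^{-2A}Z$ converges uniformly to the $N(0,\Sigma)$ density.

The event $\{J_{\tilde\xi}(x)\in D\}$ says that $V$ lies in the box $\sqrt\Lambda\sigma_n(D-w)$. This box is centred at $0$ and has sides of order $n^{-A}\sqrt{\log n}$. Also $n^{-2A}\|Z\|\le n^{-3A/2}$, except with probability smaller than any power of $1/n$. Comparing with the half box and the doubled box gives $P_t(J_{\tilde\xi}(x)\in D)=|D|\,n^{o(1)}$. Together with (A.1), this proves (4.3). ∎

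### Proof of Theorem 4.2

Here $\sigma_n=O(h)$.

*Part 1.* The band $\Gamma_n(C)$ has a net of mesh $h/\log n$ with at most $h^{-(d'-1)}n^{o(1)}$ points. Cover $\{Q\geq1+\epsilon,\ \|w\|\le R\}$ by boxes of side $1/\log n$. By (4.3), the jet of $\tilde\xi$ at a given point of the net falls in this set with probability at most $h^{(d'-1)(1+\epsilon)}n^{o(1)}$. So w.h.p. this happens at no point of the net. By (4.2), the jets are bounded and $Q(J_\xi)$ varies by $O(1/\log n)$ over distances $h/\log n$. Property (a) completes the proof.

*Part 2.* Write $w=(a,p,H)$. On the hypersurface $\{\bar f=\lambda-a\sigma_n\}$ choose $h^{-(d'-1)}n^{o(1)}$ points, all within $o(1)$ of $x$ and at mutual distance at least $5h\log n$. At each of them, independently, $J_{\tilde\xi}$ lies in the box of side $1/\log n$ centred at $w$ with probability $h^{(d'-1)Q(w)}n^{o(1)}$. Since $Q(w)<1$, w.h.p. this occurs at one of the points, which we call $x_n$. There $J_\xi(x_n)=w+o(1)$ and $\hat f(x_n)=\lambda-a\sigma_n+(a+o(1))\sigma_n$. ∎

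### Proof of Theorems 5.1 and 5.2

In both theorems $\theta_n\to\theta\in[1,\infty]$, with $\theta=\infty$ in the first, and $\sigma_n/h\to g/\sqrt\theta$.

*Step 1: bounds on the estimated level surface.* Let $\theta>1$. Take $y$ with $\hat f(y)=\lambda$ and any unit $v\in T_yM$. By Theorem 4.2(1) and (4.1), there are $\beta_1,\beta_2\geq0$ with $\beta_1^2+\beta_2^2\le1+o(1)$ such that
$$\|\nabla\hat f(y)-\nabla f(y)\|\le\frac{g\beta_1}{\sqrt\theta}+o(1),\qquad\nabla^2\hat f(y)(v,v)\le\nabla^2f(y)(v,v)+\gamma_n\beta_2+o(1).\tag{A.3}$$
These bounds are uniform, and $\rho(y,\Gamma)=o(1)$. In particular all such $y$ are regular points, and the angle between $\nabla\hat f(y)$ and $\nabla f(y)$ is at most $\pi/2-c$.

A bottleneck of $\hat L$ starts in the direction of $-\nabla\hat f$ and ends in the direction of $\nabla\hat f$. Along it, the derivative of $f$ therefore passes from below $-c$ to above $c$. Since $\nabla^2f$ is bounded,
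$$\text{every bottleneck of }\hat L\text{ has length at least some fixed }c_0>0.\tag{A.4}$$

*Step 2: the bounds are attained.* Let $\theta\geq1$. Fix $x\in\Gamma$, $e_1=\nabla f(x)/\|\nabla f(x)\|$, a unit vector $e_2\perp e_1$, and $\beta_1\geq0$, $\beta_2>0$ with $\beta_1^2+\beta_2^2<1$. The jet
$$w=\Big(-\frac{\beta_2}{\sqrt3},\ -\beta_1e_1,\ \frac{\beta_2}{\sqrt3}\big(I+2e_2e_2^\top\big)\Big)$$
has $Q(w)=\beta_1^2+\beta_2^2$. Take $x_n$ from Theorem 4.2(2).

We have $\hat f(x_n)=\lambda+o(h)$, $\|\nabla\hat f(x_n)\|\geq c$ and $\|\nabla^2\hat f\|=O(1/h)$. So there is $y_n$ with $\hat f(y_n)=\lambda$ and $\rho(x_n,y_n)=o(h)$. By (4.2), $J_\xi(y_n)\to w$. Thus, for suitable unit vectors $v_n\perp\nabla\hat f(y_n)$ with $v_n\to e_2$,
$$\begin{aligned}\nabla\hat f(y_n)&\to\big(\|\nabla f(x)\|-g\beta_1/\sqrt\theta\big)e_1,\\ \nabla^2\hat f(y_n)(v_n,v_n)&=\nabla^2f(x)(e_2,e_2)+\gamma_n(\beta_2+o(1))+o(1).\end{aligned}\tag{A.5}$$

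*Step 3: Theorem 5.2.* Apply Step 2 at a point where $\|\nabla f(x)\|=g$. Proposition 1(1) and $rS_r^\nu\to I$ give
$$\gamma_nr_n\le g\,\frac{1-\beta_1/\sqrt\theta}{\beta_2}+o(1).$$
The infimum of the fraction over the admissible $(\beta_1,\beta_2)$ is $\sqrt{1-1/\theta}$. This proves the upper bound, and settles the case $\theta=1$.

Now let $\theta>1$. For the numbers in (A.3), the Cauchy–Schwarz inequality gives $\beta_2\sqrt{1-1/\theta}\le1-\beta_1/\sqrt\theta+o(1)$. Since $\gamma_n\to\infty$, it follows that
$$\sup_{y,v}\kappa_{\hat f}(y,v)\le\frac{(1+o(1))\,\gamma_n}{g\sqrt{1-1/\theta}}.$$
Put $r=(1-\epsilon)g\sqrt{1-1/\theta}/\gamma_n$, which tends to zero. If $r_n<r$, Proposition 1(3) gives a bottleneck of length less than $2r$, contradicting (A.4). Hence $r_n\geq r$ w.h.p.

*Step 4: Theorem 5.1.* Here $\hat f\to f$ in $\mathcal C^1(M)$ by (4.2).

Let $r<R(\gamma)$. By strict monotonicity of $S_r^\nu$ and compactness, the inequality defining $R(\gamma)$ holds at $r$ with a uniform margin. Also $r<r(L)\le\mathrm{cut}(\nu_x)$ on $\Gamma$. By (A.3) and continuity, Proposition 1(3) applies to $\hat L$ whenever $r_n<r$.

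Suppose that this happens for infinitely many $n$, at outcomes where the above estimates hold. By (A.4), a subsequence of the bottlenecks converges to a geodesic that leaves $L$ normally and returns to $L$ at a time $2s$, with $0<s\le r$. Then (3.1) fails for $L$ at radii slightly above $s$. This contradicts $r<r(L)$. So $r_n\geq r$ w.h.p.

For the upper bound there are two cases.

- If $R(\gamma)<r<r(L)$, there are $x\in\Gamma$, $e_2$ and $\beta_2\in(0,1)$ with $\kappa_f(x,e_2)+\gamma\beta_2/\|\nabla f(x)\|>S_r^{\nu_x}(e_2,e_2)$. By (A.5) with $\beta_1=0$ and Proposition 1(1), w.h.p. $\hat L$ is not $r$-convex.
- If $r>r(L)$, then $\rho(\exp_x(r\nu_x),L)<r$ for some $x\in\Gamma$. By $\mathcal C^1$ convergence, (3.1) also fails for $\hat L$ at a nearby regular point. ∎

### Proof of Theorem 5.3

*Part 1.* For $t\in[0,1]$, the set $\{\bar f+t\xi=\lambda\}$ lies in $\Gamma_n(C)$. On this band $\|\nabla\bar f\|\geq g-o(1)$, while $\|\nabla\xi\|\le(1+o(1))g/\sqrt{\theta_n}$ by Theorem 4.2(1). So $\lambda$ is a regular value along the whole segment from $\bar f$ to $\hat f$. The same holds along the segment from $f$ to $\bar f$.

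For either family $F_t$, take a vector field equal to $-(\partial_tF_t)\nabla F_t/\|\nabla F_t\|^2$ near $\{F_t=\lambda\}$. Its flow is the required isotopy.

*Part 2.* Now $\sigma_n\geq ch$. Put $\eta=1/\log n$ and $\tilde f=\bar f+\tilde\xi$. We have $n^c\le q_n\le n^C$ and
$$\sigma_nh^{-d'}h^{(d'-1)\theta_n}=g\,q_n.$$
Let $\Omega_n$ be the event on which (a) holds and (4.2) holds for $\xi$ and $\tilde\xi$. On it,
$$h^k\|\nabla^k\hat f\|\le C\sigma_n,\qquad h^k\|\nabla^k\tilde f\|\le C\sigma_n\qquad(k=2,3).\tag{A.6}$$
Fix a small $\epsilon>0$.

*Step 1: few almost critical points.* Put $s_0=n^{-\epsilon}q_n^{-1/2}$. For $s_0\le s\le C$ define
$$Y_s=\big\{|\hat f-\lambda|\le s^2\sigma_n,\ h\|\nabla\hat f\|\le\eta s\sigma_n\big\}.$$
On $\Omega_n$, the set $Y_s$ lies in a band $\Gamma_n(C')$. Moreover, if $x\in Y_s$, then $J_{\tilde\xi}(x)$ lies in a bounded deterministic box, depending on $x$, of volume $s^{d'+2}n^{o(1)}$. On this box $p=-h\nabla\bar f(x)/\sigma_n+o(1)$, so $Q\geq\|p\|^2\geq\theta_n-o(1)$. Integrating (4.3) over the band gives
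$$E\big[\mathrm{vol}(Y_s)\mathbb I_{\Omega_n}\big]\le(sh)^{d'}s^2q_n\,n^{o(1)}.\tag{A.7}$$

Call $x$ *$s$-flat* if $|\hat f(x)-\lambda|\le s^2\sigma_n/2$ and $h\|\nabla\hat f(x)\|\le\eta^2s\sigma_n$. By (A.6), the ball $B(x,\eta^2sh)$ around an $s$-flat point lies in $Y_s$, and $|\hat f-\hat f(x)|\le s^2\sigma_n/8$ on it. Since $s_0^2q_n=n^{-2\epsilon}$, (A.7) and Markov's inequality show that w.h.p. there is no $s_0$-flat point.

*Step 2: lower bound for $r_n$.* By Step 1, $\|\nabla\hat f\|\geq\eta^2s_0\sigma_n/h$ on $\{\hat f=\lambda\}$. Put $r=\eta^3s_0h$. By (A.6), $\kappa_{\hat f}\le C\eta/r$, which is smaller than $S_r^\nu(v,v)$ for large $n$.

Along a bottleneck the derivative of $\hat f$ increases by at least $2\eta^2s_0\sigma_n/h$. By (A.6), its length is then at least $c\eta^2s_0h>2r$. Proposition 1(3) gives $r_n\geq\eta^3n^{-\epsilon}hq_n^{-1/2}$.

*Step 3: upper bound for $N_n$.* Let $C$ be the constant in (4.2). The set $\{\bar f\geq\lambda+C\sigma_n\}$ is contained in $\hat L$, and it is isotopic to $L$ as in part 1. So only boundedly many components of $\hat L$ meet it.

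On any other component, $\hat f$ attains its maximum at a critical point $x$, with value $\lambda+\tau\sigma_n$ and $0\le\tau\le2C$. By Step 1, $\tau>s_0^2/2$. Choose $s=2^js_0$ with $s^2/8<\tau\le s^2/2$. Then $x$ is $s$-flat, and $B(x,\eta^2sh)$ lies both in $Y_s$ and in the component. Distinct components give disjoint balls, so
$$N_n\le O(1)+C\sum_s(\eta^2sh)^{-d'}\mathrm{vol}(Y_s).$$
The sum runs over $O(\log n)$ bounded values of $s$. By (A.7) and Markov's inequality, $N_n\le q_nn^\epsilon$ w.h.p.

*Step 4: many small components and holes.* Let $n^\epsilon q_n^{-1/2}\le s\le\eta^4$. Choose $x_n^*\in\{\bar f=\lambda\}$ converging to a point of $\Gamma$ where $\|\nabla f\|=g$, and fix a smooth orthonormal frame near that point. The set
$$V_n=\{x\in B(x_n^*,\eta):|\bar f(x)-\lambda|\le\eta\sigma_n\}$$
has volume $\sigma_nn^{o(1)}$. Consider the box
$$D_s=\big\{s^2\le a\le2s^2,\ |p_i|\le s,\ |(H+\eta I)_{ij}|\le\eta/(2d')\big\},$$
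and let $Z=\{x\in V_n:J_{\tilde f-\lambda}(x)\in D_s\}$. For $x\in V_n$ we have $Q=\theta_n+o(1)$ on the translated box $D_s-J_{\bar f-\lambda}(x)$. So (4.3) gives
$$E\,\mathrm{vol}(Z)=(sh)^{d'}s^2q_n\,n^{o(1)}.\tag{A.8}$$

Partition $M$ into the Voronoi cells of a maximal $(\eta^2h/4)$-separated set, and let $W$ be the number of cells that meet $Z$.

Suppose that (4.2) holds for $\tilde\xi$, and let $x\in Z$. The bound on third derivatives gives $h^2\nabla^2\tilde f\le-(\eta\sigma_n/4)I$ on $B(x,\eta^2h)$. Since $h\|\nabla\tilde f\|\le\sqrt{d'}s\sigma_n$ on $Z$, two points of $Z$ in one cell are at distance at most $8\sqrt{d'}sh/\eta$. Therefore $\mathrm{vol}(Z)\le C(sh/\eta)^{d'}W$. This fails with probability at most $n^{-A}$, with $A$ as large as we wish. Hence (A.8) yields
$$EW\geq s^2q_n\,n^{-o(1)}\geq n^{\epsilon}.$$
By (b), the indicator of each cell is independent of all but $n^{o(1)}$ of the others. So $\mathrm{Var}\,W\le n^{o(1)}EW$, and $W\geq EW/2$ w.h.p.

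On $\Omega_n$, each $x\in Z$ has $\hat f(x)>\lambda$. Taylor's formula gives, for $\rho(x,y)=th$ and $t\le\eta^2$,
$$\frac{\hat f(y)-\lambda}{\sigma_n}\le3s^2+\sqrt{d'}\,st-\frac{\eta t^2}8.$$
The right side is negative at $t=C_1s/\eta$ for a large constant $C_1$, and this $t$ is $o(\eta^2)$. So the component of $\hat L$ containing $x$ lies in $B(x,C_1sh/\eta)$, and it meets a bounded number of cells. Taking $s=\eta^4$ gives $N_n\geq cW\geq q_nn^{-\epsilon}$ w.h.p.

Finally, repeat the argument with $-D_s$ in place of $D_s$ and with $s=n^\epsilon q_n^{-1/2}$. W.h.p. there is a point $x\notin\hat L$ such that the geodesic sphere of radius $C_1sh/\eta$ around $x$ lies in $\hat L$. A ball that contains $x$ and misses $\hat L$ is connected, so it lies inside this sphere. Hence $r_n\le2C_1\eta^{-1}n^\epsilon hq_n^{-1/2}$. Since $\epsilon$ is arbitrary, the proof is complete. ∎

### Proof of Theorem 5.4

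Extend $M$ slightly across its boundary to a smooth manifold $M'$, with geodesic distance $\rho'\le\rho$, and extend $f$ to a $\mathcal C^4$ function. Let $b$ be the signed distance to $\partial M$, positive inside $M$.

*Step 1: expansion near the boundary.* Use Fermi coordinates, with $b$ as last coordinate, and substitute $y=x+hu$. Up to an exponentially small term,
$$\bar f(x)=\int_{u_{d'}>-b(x)/h}\big(\Psi_0(x,u)+h\Psi_1(x,u)+h^2\Psi_2(x,u,h)\big)\,du.$$
This is Taylor's formula in $h$. Since $f$ is $\mathcal C^4$, the $\Psi_j$ and their derivatives of order at most two in $(x,u)$ are $O(e^{-c\|u\|^2})$.

The function $\Psi_0$ is $f(x)$ times the normalized Gaussian of the metric at $x$, and it contributes $f(x)m(b(x)/h)$. The function $\Psi_1$ is odd in $u$. Its integral over $\{u_{d'}>-t\}$ is therefore $O(e^{-ct^2})$, together with two derivatives in $(x,t)$.

The proof of (4.2) also applies on a compact neighbourhood of $M$ in $M'$, and here $\sigma_n=o(h)$. So for small $b_0$ and any fixed $T_0$, on $\{-T_0h\le b\le2b_0\}$,
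$$\hat f=m(b/h)f+\mathcal R,\qquad h^k\|\nabla^k\mathcal R\|\le h\big(Ce^{-cb^2/h^2}+o(1)\big),\quad k=0,1,2.\tag{A.9}$$
On $\{b\geq b_0/2\}$ we have $\hat f\to f$ in $\mathcal C^1$ and $h\nabla^2\hat f\to0$. In particular $\hat f\le f+o(1)$ on $M$.

*Step 2: upper bound in part 1.* Put $t^*=m^{-1}(\lambda/f^*)>0$, and let $x^*\in\partial M$ satisfy $f(x^*)=f^*$. Then $\hat f(x^*)\to f^*/2<\lambda$, so $x^*\notin\hat L$.

Let $t^*<t'<t$, and consider any ball of radius $th$ containing $x^*$. Move from its centre a distance $t'h$ along $\nabla b$. We reach a point of the ball where $\hat f\geq m(t')f^*-o(1)>\lambda$. So $r_n\le th$ w.h.p.

*Step 3: lower bound in part 1.* Let $r=t_0h$ with $0<t_0<t^*$. By (F) and the assumption on $f|_{\partial M}$, we can choose $\epsilon\in(0,\lambda/2)$, $b_0$ and $c_1>0$ so that on $\{|f-\lambda|\le\epsilon\}$ the following holds. The vector $\nabla\log f$ has norm at least $2c_1$, and where $b\le b_0$ so does its component orthogonal to $\nabla b$.

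Given $z\in M\setminus\hat L$, we must find a ball of radius $r$ that contains $z$ and misses $\hat L$. Two cases are immediate.

- If $b(z)<r$, centre the ball at the nearest point of $\partial M$. On it $\hat f\le m(t_0)f^*+o(1)<\lambda$.
- If $f(z)\le\lambda-\epsilon$, take $B(z,r)$.

In the remaining case put $F=\log\hat f$ and $t=b(z)/h\geq t_0$. Near the boundary, $F=\log m(b/h)+\log f+\mathcal R'$, where $\mathcal R'$ satisfies the bounds in (A.9). Since $\log m$ is concave, on the $\rho'$-ball of radius $2r$ around $z$ we have
$$h\nabla^2F\le\big(Ce^{-ct^2}+o(1)\big)I.$$
This also holds away from the boundary.

Fix a large $T$. If $t\geq T$, then $\hat f(z)<\lambda$ forces $f(z)\le\lambda+\epsilon$, and hence $\|\nabla F(z)\|\geq c_1$. If $t\le T$, then $\|\nabla F(z)\|\geq c(T)/h$. In both cases, for $T$ and then $n$ large enough,
$$\nabla^2F\le\frac{\|\nabla F(z)\|}{2r}\,I\quad\text{on that ball}.$$

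Let $e=\nabla F(z)/\|\nabla F(z)\|$ and $z'=\exp_z(-re)$. The geodesic from $z$ to $z'$ stays in $M$ because $b(z)\geq r$. Suppose that $y=\exp_z(u)$ satisfies $\rho'(z',y)\le r$. The Hessian of $\rho'(z',\cdot)^2$ is at least $I$ near $z'$, so $2r\langle e,u\rangle+\|u\|^2/2\le0$. Therefore
$$F(y)-F(z)\le\|\nabla F(z)\|\Big(\langle e,u\rangle+\frac{\|u\|^2}{4r}\Big)\le0.$$
Thus $\rho(z',\hat L)>r=\rho(z',z)$. Moving $z'$ slightly towards $z$ gives the required ball. Hence $r_n\geq t_0h$ w.h.p.

*Step 4: part 2.* On $\partial M$, $\hat f\to f/2$ uniformly. By connectedness, w.h.p. there is $y\in\partial M$ with $\hat f(y)=\lambda$ which is a limit of points of $M\setminus\hat L$. Let $e=\nabla b(y)$. By (A.9), $\langle\nabla\hat f(y),e\rangle>0$.

Fix the sample, and suppose that $r_n>0$. As in the proof of Proposition 1(1), for every small $r$ there is $c_r\in M$ with $\rho(c_r,y)=\rho(c_r,\hat L)=r$. Along a sequence $r\to0$, the vector $r^{-1}\exp_y^{-1}(c_r)$ converges to a unit vector $v$ with $\langle v,e\rangle\geq0$.

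For small $\delta>0$, the vector $u=e+\delta v$ has positive inner product with each of $e$, $\nabla\hat f(y)$ and $v$. Choose $s>0$ with $\|v-su\|<1$. For small $r$ the point $\exp_y(rsu)$ belongs to $\hat L$, and its distance to $c_r$ is $r(\|v-su\|+o(1))<r$. This is a contradiction. ∎

### Proof of Proposition 2

Let $\mathcal X_n=\{X_i:\hat f(X_i)>\lambda\}$. By (4.2) and the Borel–Cantelli lemma, almost surely $\hat f\le f+o(1)$ on $M$ and $\hat f\to f$ locally uniformly on $M\setminus\partial M$. The assumptions make $L$ the closure of $\{f>\lambda\}\setminus\partial M$, and the sample becomes dense in this set. Hence $d_H(\mathcal X_n,L)\to0$ a.s.

Fix $r<r'<r(L)$ and $\delta>0$. The compact set $\{\rho(\cdot,L)\geq\delta\}$ is covered by open balls of radius $r'$ that miss $L$. So it is covered by finitely many balls $B(c_j,r'-\epsilon)$, with $\rho(c_j,L)\geq r'$ and $0<\epsilon<r'-r$. Each of these is a union of balls of radius $r$, and it misses $\mathcal X_n$ once $d_H(\mathcal X_n,L)<\epsilon$. From then on
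$$\mathcal X_n\subset C_r(\mathcal X_n)\subset\{\rho(\cdot,L)<\delta\},$$
which proves the claim. ∎
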